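\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathcal{K}}

\title{A sharp threshold for approximately counting\\ inclusionwise maximal knapsack solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of inclusionwise maximal solutions (IMSs) has been proposed as a hardness feature for the 0-1 knapsack problem. It can be computed in pseudopolynomial time, which rules out very large capacities. We ask how many items of each order of magnitude an instance needs before this number can be approximated in polynomial time. Suppose that the $n$ sorted weights drop by at most a factor of two over any $\lceil\gamma\ln n/\ln(1/\xi)\rceil$ consecutive steps, where $\xi=0.21723\ldots$ is the height of the first side lobe of $|\sin x|/x$. For every fixed $\gamma>1$, we give a fully polynomial randomized approximation scheme for the number of IMSs and sample an IMS exactly uniformly in expected polynomial time, regardless of the capacity. For every fixed $0<\gamma<1$, we approximate this number within a factor $\exp(n^{1-\gamma+o(1)})$ in deterministic polynomial time, and we prove that a factor $\exp(n^{1-\gamma-\varepsilon})$ is NP-hard for every fixed $0<\varepsilon<1-\gamma$. The transition therefore occurs at about $0.655\ln n$ items per halving of the weights. If the lightest item has weight one, the same results hold for counting the solutions of the subset sum problem.
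\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the 0-1 knapsack problem consists of a capacity $c$ and $n$ items, where item $i$ has weight $w_i$ and profit $p_i$. The task is to solve
\[
\max\Big\{\sum_{i=1}^n p_ix_i \;\Big|\; \sum_{i=1}^n w_ix_i\le c,\ x_1,\dots,x_n\in\{0,1\}\Big\}.
\]
All data are positive integers written in binary, and we assume that $w_1\ge\dots\ge w_n$ and $w_1\le c<\sum_i w_i$. We identify a solution with its set $A$ of selected items and write $w(A)=\sum_{i\in A}w_i$. Every optimal solution has the following property.

\begin{definition}
A set $A$ of items is an inclusionwise maximal solution (IMS) if $w(A)\le c$ and $w(A)+w_j>c$ for every $j\notin A$. The set of all IMSs is denoted by $X$.
\end{definition}

\citet{JookenA} used IMSs to explain the hardness of instances whose items come in groups of exponentially decreasing weight. \citet{JookenB} then derived features of arbitrary instances from them. Their first feature is $|X|$, which they compute with $O(nc)$ operations. To keep the cost manageable they discarded all instances with $c>10^8$, and they left open how $|X|$ could be approximated. Other features in their list describe how the weights cluster into groups.

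We ask a question that links these two kinds of features. \emph{How many items of each order of magnitude does an instance need before $|X|$ can be approximated in polynomial time?} The answer involves the constant
\[
\xi=\max_{\pi\le x\le2\pi}\frac{|\sin x|}{x}=0.21723\ldots,\qquad\text{for which}\qquad \frac1{\ln(1/\xi)}=0.6549\ldots
\]

\begin{definition}
Let $h\ge1$ be an integer. The weights are $h$-dense if $w_j\le 2w_i$ whenever $j\le i\le j+h$. For $\gamma>0$, the class $\K_\gamma$ consists of the instances whose weights are $h$-dense for some $h\ge\gamma\ln n/\ln(1/\xi)$, that is, for some $h$ with $\xi^h\le n^{-\gamma}$.
\end{definition}

The condition involves neither randomness nor divisibility. It allows weights and capacities of size $2^{\Theta(n/\log n)}$, so pseudopolynomial algorithms are not polynomial on $\K_\gamma$. Our contributions are the following, with $\gamma$ fixed in each statement.

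\begin{enumerate}
\item We give a dynamic program that uses $O(n^7)$ arithmetic operations and returns an upper bound $U\ge|X|$ for every instance. On $\K_\gamma$ we prove that $U\le n^{O(1)}\exp(n^{1-\gamma+o(1)})|X|$ (Theorem~\ref{thm:alg}).
\item On $\K_\gamma$ with $\gamma>1$, we obtain a fully polynomial randomized approximation scheme (FPRAS) for $|X|$ and an exactly uniform sampler with polynomial expected running time (Corollary~\ref{cor:fpras}).
\item On $\K_\gamma$ with $\gamma<1$, we prove that the exponent $1-\gamma$ cannot be lowered unless $\mathrm P=\mathrm{NP}$, and that there is no FPRAS and no efficient sampler unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).
\item For instances with $w_n=1$, we obtain the same results for the number of item sets of weight exactly $c$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier results and the techniques that we borrow. Section~\ref{sec:alg} presents the algorithm and its analysis, and Section~\ref{sec:hard} proves the matching hardness result. Section~\ref{sec:concl} lists some remaining questions.

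\section{Related work}
\label{sec:related}

The closest work is that of \citet{JookenB}. They count IMSs exactly by partitioning $X$ according to the lightest unselected item. The same partition underlies the algorithm of \citet{Furini} for the least profitable IMS, and it is also our starting point. \citet{Ciccarelli} recently proved that the least profit of an IMS is NP-hard to approximate, and that it becomes tractable when every item weighs at least a fixed fraction of $c$. Their reductions, like an earlier one of \citet{Gai}, add very light items to a subset sum instance and rely on the hardness of filling the knapsack exactly. For dense weights with $w_n=1$ an exact filling always exists and can be found greedily, so we need a different source of hardness.

Counting all feasible solutions is much better understood. \citet{Morris} gave an FPRAS, \citet{Dyer} gave a simpler one, and deterministic schemes followed \citep{Gopalan}. Faster algorithms are due to \citet{Jin} and \citet{Chen}. These results do not yield an approximation of $|X|$. The reason is that $|X|$ is a sum of differences of such counts, and the differences can be exponentially smaller than the counts. \citet{Bossek} count and sample optimal solutions by pseudopolynomial dynamic programming. Sharp thresholds for approximate counting are known for spin systems \citep{Weitz,Sly}. We know of no earlier threshold in the density of the weights for counting IMSs or subset sum solutions.

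Several of our tools come from elsewhere. Combining a rounded dynamic program with rejection sampling is the idea of \citet{Dyer}, and exact sampling from nested upper bounds appears in \citet{Huber}. Lemma~\ref{lem:fourier}(ii) is a version of the counting argument of \citet{Erdos40} and \citet{Kahane} for Bernoulli convolutions. The principle that small fluctuations multiply over many levels is familiar from lattice sampling \citep{Gentry}. Our reduction exploits a Fourier coefficient that recurs at every scale, as in the singularity proof of \citet{Erdos39}. It amplifies a maximum cut in the way that is standard for the Ising model \citep{Jerrum}.

\section{Approximating the number of inclusionwise maximal solutions}
\label{sec:alg}

Table~\ref{tab:overview} summarizes the results of this section and the next.

\begin{table}[h]
\centering
\caption{Approximability of $|X|$ on $\K_\gamma$ for fixed $\gamma$.}
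\label{tab:overview}
\begin{tabular}{lll}
\toprule
Density & Achieved in polynomial time & NP-hard\\
\midrule
$\gamma>1$ & factor $1+\varepsilon$ (FPRAS) & \\
$\gamma=1$ & factor $\exp(n^{o(1)})$ & \\
$0<\gamma<1$ & factor $\exp(n^{1-\gamma+o(1)})$ & factor $\exp(n^{1-\gamma-\varepsilon})$, $0<\varepsilon<1-\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Dynamic programming algorithm}
\label{sec:dp}

This subsection applies to arbitrary instances. Let $S_j=\sum_{i\ge j}w_i$, with $S_{n+1}=0$, and let $\Phi_j$ be the indicator function of $[S_{j+1},S_j)$. For an integer $y$, let $f_j(y)$ count the proper subsets $A$ of $\{j,\dots,n\}$ with $0\le y-w(A)<w_i$, where $i$ is the largest index missing from $A$. Then $|X|=f_1(c)$, the function $f_j$ vanishes outside $[0,S_j)$, and
\begin{equation}
\label{eq:rec}
f_{n+1}=0,\qquad f_j(y)=f_{j+1}(y-w_j)+f_{j+1}(y)+\Phi_j(y).
\end{equation}
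The last term counts the set that omits only item $j$. The other two count the sets that omit a later item and do or do not contain $j$.

\paragraph{Rounding.}
We evaluate \eqref{eq:rec} with a resolution that follows the current weight. Split the integers in $[0,S_j)$ into consecutive \emph{cells} of $\lceil w_j/n^5\rceil$ integers, where the last cell may be shorter. There are at most $n^6$ cells, and two integers in one cell differ by at most $w_j/n^5$. Put $U_{n+1}=0$ and
\begin{equation}
\label{eq:U}
U_j(y)=\max_{y'\text{ in the cell of }y}\big(U_{j+1}(y'-w_j)+U_{j+1}(y')+\Phi_j(y')\big).
\end{equation}
At real numbers that lie in no cell we put $U_j=0$. The expression being maximized is a step function on the integers with $O(n^6)$ steps, so one scan computes $U_j$. All tables together take $O(n^7)$ arithmetic operations, and their entries are integers below $2^n$. By induction, $U_j\ge f_j$.

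\paragraph{Forced steps.}
The first steps of \eqref{eq:rec} are carried out without rounding. Start from $(d,r)=(1,c)$. If $r<w_d$, the first term of $f_d(r)$ vanishes. If $r\ge S_{d+1}$, the second term vanishes and the third yields one IMS, which we put in a list $\mathcal L$. While at least one of these conditions holds, we move to the remaining recursive term, or stop if there is none.

If we stop, then $\mathcal L=X$ and we return $U=|\mathcal L|$. Otherwise we reach a pair with
\begin{equation}
\label{eq:branch}
w_d\le r<S_{d+1}
\end{equation}
and $|X|=|\mathcal L|+f_d(r)$, and we return $U=|\mathcal L|+U_d(r)$. In both cases $|\mathcal L|\le n$ and $U\ge|X|$.

\paragraph{Trials.}
A \emph{trial} outputs each member of $\mathcal L$ with probability $1/U$. With the remaining probability it makes the forced choices and enters the state $(d,r)$. In a state $(j,y)$ it does one of the following:
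\begin{itemize}
\item with probability $U_{j+1}(y-w_j)/U_j(y)$, it selects $j$ and moves to $(j+1,y-w_j)$;
\item with probability $U_{j+1}(y)/U_j(y)$, it omits $j$ and moves to $(j+1,y)$;
\item with probability $\Phi_j(y)/U_j(y)$, it omits $j$, selects all later items and outputs the result;
\item otherwise it fails.
\end{itemize}
By \eqref{eq:U} the first three probabilities sum to at most one. Along any path they telescope, so a trial outputs each IMS with probability exactly $1/U$. It remains to bound $U/|X|$.

\subsection{Smoothing by chains of items}

Until Theorem~\ref{thm:alg} we fix $\gamma\in(0,2]$ and an instance in $\K_\gamma$, and we assume that $n$ is sufficiently large in terms of $\gamma$. Asymptotic notation depends only on $\gamma$. We write
\[
h=\lceil\gamma\ln n/\ln(1/\xi)\rceil,\qquad R=n^2 .
\]
The weights are $h$-dense. In particular $w_i\le2w_{i+1}$, and hence $w_i\le2^{n-i}w_n$.

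For $0<a\le b$, a \emph{chain from $a$ to $b$} is a set of items whose weights $v_0\le\dots\le v_N$ satisfy $v_0\le a$, $v_N\ge b$ and $v_{s+1}\le2v_s$ for all $s<N$. It is \emph{minimal} if no proper subset is a chain from $a$ to $b$.

\begin{lemma}
\label{lem:chain}
Let $0<a\le b$.
\begin{enumerate}
\item[(i)] A minimal chain from $a$ to $b$ has at most $2\log_2(b/a)+4$ items. Its weights lie in $(a/2,2b)$ and sum to less than $6b$.
\item[(ii)] If $C$ is a chain from $a$ to $b$ and $z\in[0,w(C)]$, then some $C'\subseteq C$ has $0\le z-w(C')<a$.
\item[(iii)] If $w_i\le a/2$ and $w_j\ge2b$, then each of the $h$ residue classes modulo $h$ in $\{j,\dots,i\}$ is a chain from $a$ to $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The case $N=0$ is trivial. Otherwise minimality gives $v_1>a$, $v_{N-1}<b$ and $v_{s+2}>2v_s$ for all $s\le N-2$. This bounds $N$ and gives $v_0>a/2$ and $v_N<2b$. Moreover, $v_N+v_{N-2}+\dots<4b$ and $v_{N-1}+v_{N-3}+\dots<2b$.

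(ii) Induction gives $v_s\le v_0+\sum_{s'<s}v_{s'}$. Go through the items from heavy to light and take each one that fits into what remains of $z$. After $v_s$ has been considered, the remainder is less than $v_0+\sum_{s'<s}v_{s'}$. The final remainder is therefore less than $v_0\le a$.

(iii) Since $w_j>2w_i$, we have $i-j>h$. By density, the lightest item of a class weighs at most $2w_i$, the heaviest weighs at least $w_j/2$, and consecutive weights differ by a factor of at most two.
\end{proof}

For a set $J$ of items, let $\mu_J$ be the distribution of the weight of a uniformly random subset of $J$. We take Fourier transforms with the kernel $e^{-2\pi\mathrm i\theta x}$, so that
\[
\varphi_J(\theta):=|\widehat{\mu_J}(\theta)|=\prod_{j\in J}|\cos(\pi\theta w_j)|.
\]
The constant $\xi$ enters through the next lemma.

\begin{lemma}
\label{lem:fourier}
Let $C$ be a chain from $a$ to $b$, and let $\xi_n=\xi\cdot(\pi/n)/\sin(\pi/n)$.
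\begin{enumerate}
\item[(i)] If $1/b\le\theta\le1/(na)$, then $\varphi_C(\theta)\le\xi_n$.
\item[(ii)] For every $q>0$ we have $\displaystyle\int_0^{1/a}\varphi_C(\theta)^q\,d\theta\le\frac2b\big(1+16(3/4)^{q/2}\big)^{|C|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\theta v_0\le1/n$ and $\theta v_N\ge1$. Let $s$ be the first index with $u:=\theta v_s>1/2$. Then $s\ge1$ and $u\le1$. For $1\le k\le s$ we have $u/2^k\le\theta v_{s-k}\le1/2$. Since $\cos(\pi x)$ is nonnegative and decreasing on $[0,1/2]$,
\begin{equation}
\label{eq:viete}
\varphi_C(\theta)\le\prod_{k=0}^s\Big|\cos\frac{\pi u}{2^k}\Big|
=\frac{|\sin2\pi u|}{2\pi u}\cdot\frac{\pi u/2^s}{\sin(\pi u/2^s)}.
\end{equation}
The equality follows from the double angle formula. The first factor on the right is at most $\xi$, and $u/2^s\le\theta v_0\le1/n$ bounds the second.

(ii) Write $\theta v_s=k_s+\epsilon_s$ with $k_s\in\mathbb Z$ and $-1/2<\epsilon_s\le1/2$, and let $B(\theta)=\{s:|\epsilon_s|\ge1/6\}$. With $\lambda_s=v_{s+1}/v_s\le2$ we have
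\[
|k_{s+1}-\lambda_sk_s|\le|\epsilon_{s+1}|+2|\epsilon_s|.
\]
The right side is at most $3/2$, and it is less than $1/2$ if neither $s$ nor $s+1$ lies in $B(\theta)$. Given $k_s$, there are thus at most four choices for $k_{s+1}$, and at most one in the latter case. Also $k_0\in\{0,1\}$. Hence the values $\theta\in[0,1/a]$ with $B(\theta)=B$ produce at most $2\cdot16^{|B|}$ sequences $(k_s)$. Each sequence confines $\theta$ to an interval of length $1/v_N\le1/b$, and for these $\theta$ the integrand is at most $\cos(\pi/6)^{q|B|}$. Summing over all $B$ gives the bound.
\end{proof}

We smooth $\mu_J$ at scale $\ell$ by convolving it with the Cauchy density $P_\ell(x)=\ell/(\pi(\ell^2+x^2))$. We use these standard facts:
\begin{enumerate}
\item[(P1)] $\widehat{P_\ell}(\theta)=e^{-2\pi\ell|\theta|}$, so $P_\ell*P_{\ell'}=P_{\ell+\ell'}$.
\item[(P2)] $P_\ell(x)\le1/(\pi\ell)$ and $P_\ell(x+y)\le e^{|y|/\ell}P_\ell(x)$.
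\item[(P3)] The interval $[-\ell,\ell]$ carries half of the mass, and on it $P_\ell\ge1/(2\pi\ell)$. For $|x|\ge\ell$ we have $\ell/(2\pi x^2)\le P_\ell(x)\le\ell/(\pi x^2)$.
\end{enumerate}
The next lemma compares three consecutive scales. Its error term is relative and pointwise, which allows us to iterate it over an exponentially wide range of weights.

\begin{lemma}
\label{lem:smooth}
There is a number $\eta=n^{-\gamma+o(1)}$, depending only on $n$ and $\gamma$, with the following property. If $\ell>0$ and $J$ contains $h-1$ disjoint chains from $\ell/R$ to $R^2\ell$, then everywhere on $\mathbb R$
\[
|\mu_J*P_\ell-\mu_J*P_{R\ell}|\le\eta\;\mu_J*P_{R^2\ell}.
\]
\end{lemma}

\begin{proof}
Put $a=\ell/R$, $b=R^2\ell$ and $\Psi=P_\ell-P_{R\ell}$. The claimed inequality survives convolution with a probability measure. We may therefore assume that $J$ is the union of $h-1$ disjoint minimal chains. Each has $O(\log n)$ items, and $w(J)\le6hb$.

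By Fourier inversion, $|\mu_J*\Psi|\le\int\varphi_J|\widehat\Psi|$. By (P1),
\[
|\widehat\Psi(\theta)|\le\min\{2\pi R\ell|\theta|,\ e^{-2\pi\ell|\theta|}\}.
\]
The range $|\theta|\le1/b$ thus contributes at most $2\pi/(Rb)$. The range $|\theta|\ge1/(na)=n/\ell$ contributes at most $R^2e^{-2\pi n}/(\pi b)$. In between, take $q=\sqrt h$. The inequality of arithmetic and geometric means and Lemma~\ref{lem:fourier}(i) give
\[
\varphi_J\le\frac1{h-1}\sum_C\varphi_C^{h-1}\le\frac{\xi_n^{\,h-1-q}}{h-1}\sum_C\varphi_C^{q},
\]
where $C$ runs over the chains. Here $\xi_n^{\,h-1-q}=n^{-\gamma+o(1)}$. Since $(3/4)^{q/2}\log n\to0$, Lemma~\ref{lem:fourier}(ii) bounds the integral of each $\varphi_C^q$ over this range by $O(1/b)$. As $\gamma\le2$, the three ranges together give
\[
|\mu_J*\Psi|\le n^{-\gamma+o(1)}/b .
\]

If $|y|\le7hb$, then $(\mu_J*P_b)(y)\ge P_b(13hb)\ge1/(170\pi h^2b)$, which proves the claim at $y$. If $|y|>7hb$, then every $x$ in the support of $\mu_J$ has $|y-x|\ge b$. Now (P3) gives $|\Psi(y-x)|\le(2/R)P_b(y-x)$, and we average over $x$.
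\end{proof}

Since $n$ is large, we may assume that $\eta\le1/4$.

\subsection{Upper and lower bounds over many scales}

Iterating Lemma~\ref{lem:smooth} from light to heavy items bounds the rounded tables.

\begin{lemma}
\label{lem:upper}
For every $j\le n$ we have $\sup U_j\le8e^4n^7(1+\eta)^n\,2^{n-j}\,w_n/w_j$.
\end{lemma}

\begin{proof}
For bounded $G\ge0$ define
\[
(B_jG)(y)=\tfrac12\big(G(y)+G(y-w_j)\big),\qquad (M_jG)(y)=\sup_{|y'-y|\le w_j/n^5}G(y').
\]
By \eqref{eq:U}, $U_j\le M_j(2B_jU_{j+1}+\Phi_j)$. Both operators are monotone, subadditive and positively homogeneous. Hence
\begin{equation}
\label{eq:sources}
U_j\le\sum_{i=j}^n2^{i-j}G_{j,i},\qquad\text{where } G_{i,i}=M_i\Phi_i\text{ and } G_{j,i}=M_jB_jG_{j+1,i}\text{ for }j<i.
\end{equation}

Fix $i$. The operators commute with translations, so in bounding $\sup G_{j,i}$ we may replace $\Phi_i$ by the indicator of $[0,w_i)$. Put $\ell_t=2R^tw_i$ and $\mu_j=\mu_{\{j,\dots,i\}}$. Let $t(j)$ be the least $t\ge1$ with $w_j<2\ell_{t+2}$. We show by downward induction on $j$ that there are $\alpha,\alpha'\ge0$ with
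\begin{equation}
\label{eq:inv}
G_{j,i}\le\mu_j*\big(\alpha P_{\ell_{t(j)}}+\alpha'P_{\ell_{t(j)+1}}\big),\qquad
\alpha+\alpha'\le2\pi\ell_1\big(e^{4/n}(1+\eta)\big)^{i-j}.
\end{equation}
For $j=i$ we have $t(i)=1$. The function $G_{i,i}$ is at most one and vanishes outside $[-w_i,2w_i]$. By (P3) we can take $\alpha=2\pi\ell_1$ and $\alpha'=0$.

Suppose that \eqref{eq:inv} holds for $j+1$, and write $t=t(j+1)$. Applying $B_j$ replaces $\mu_{j+1}$ by $\mu_j$. Since $w_j\le2w_{j+1}<4\ell_{t+2}=4n^4\ell_t$, applying $M_j$ costs a factor of at most $e^{4/n}$ by (P2). If $t(j)=t$, we are done. Otherwise $t(j)=t+1$ and $w_j\ge2\ell_{t+2}$. Also $w_i\le\ell_{t-1}/2$. Lemmas~\ref{lem:chain}(iii) and~\ref{lem:smooth} then give
\[
\mu_j*P_{\ell_t}\le\mu_j*(P_{\ell_{t+1}}+\eta P_{\ell_{t+2}}).
\]
Substituting this moves both scales up by one and replaces the coefficients $(\alpha,\alpha')$ by $(\alpha+\alpha',\eta\alpha)$. This proves \eqref{eq:inv}.

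Since $\ell_{t(j)}>w_j/(2R^2)$, it follows from \eqref{eq:inv} and (P2) that $\sup G_{j,i}\le8e^4R^3(1+\eta)^nw_i/w_j$. Insert this into \eqref{eq:sources} and use $w_i\le2^{n-i}w_n$.
\end{proof}

Iterating in the opposite direction shows that certain short intervals contain many subset sums. For the rest of this section we put $\ell_t=2R^tw_n$.

\begin{lemma}
\label{lem:lower}
Let $T\ge4$, and let $J$ contain $h-1$ disjoint chains from $\ell_0$ to $\ell_T$. There is a point $y_0\in[0,w(J)]$ such that, whenever $|y-y_0|\le\ell_{T-1}/2$, at least
\[
(1-2\eta)^n\,2^{|J|}\,w_n/w(J)
\]
subsets of $J$ have their weight in $[y-\ell_2,y+\ell_2]$.
\end{lemma}

\begin{proof}
Write $W=w(J)\ge\ell_T$ and $F_t=\mu_J*P_{\ell_t}$. Note that $T\le n$, because $\ell_T\le w_1\le2^nw_n$. The function $F_{T-1}$ increases on $(-\infty,0]$ and decreases on $[W,\infty)$, so it attains its maximum at some $y_0\in[0,W]$. At least half of its mass lies in $[-\ell_{T-1},W+\ell_{T-1}]$, whence $F_{T-1}(y_0)\ge1/(3W)$. By (P1), $F_T\le F_{T-1}(y_0)$ everywhere. By (P2), $F_{T-1}(y)\ge F_{T-1}(y_0)/2$. Therefore
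\[
F_{T-1}(y)\ge\frac1{6W},\qquad F_T(y)\le2F_{T-1}(y).
\]

Let $1\le t\le T-2$ and suppose that $F_{t+2}(y)\le2F_{t+1}(y)$. Lemma~\ref{lem:smooth} with $\ell=\ell_t$ gives
\[
F_t(y)\ge F_{t+1}(y)-\eta F_{t+2}(y)\ge(1-2\eta)F_{t+1}(y)\ge\tfrac12F_{t+1}(y).
\]
Downward induction yields $F_1(y)\ge(1-2\eta)^n/(6W)$ and $F_2(y)\le2F_1(y)$.

By (P2) and (P3), the function $\pi\ell_1(P_{\ell_1}-P_{\ell_2}/4)$ is at most one, and it is nonpositive outside $[-\ell_2,\ell_2]$. Hence
\[
\mu_J([y-\ell_2,y+\ell_2])\ge\pi\ell_1\Big(F_1(y)-\frac{F_2(y)}4\Big)\ge\frac{\pi\ell_1}2F_1(y)\ge(1-2\eta)^n\frac{w_n}W.\qedhere
\]
\end{proof}

\subsection{The approximation guarantee}

The capacity may lie far in the tail of the distribution of subset weights, where smoothing gives no useful information. We therefore treat the heavy items combinatorially. We reserve $O(\log n)$ items to steer the residual capacity to the point $y_0$, which costs only a polynomial factor.

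\begin{lemma}
\label{lem:main}
Let $(d,r)$ satisfy \eqref{eq:branch}, and let $Z$ be the number of subsets of $\{d,\dots,n\}$ whose weight lies in $(r-w_n,r]$. Then $Z\le f_d(r)\le U_d(r)\le n^{O(1)}e^{4\eta n}Z$.
\end{lemma}

\begin{proof}
Since $r<S_d$, every set counted by $Z$ omits an item and is counted by $f_d(r)$. Only the last inequality remains.

\emph{Step 1: splitting the items.} We define an index $k$ and a precision $a$.
\begin{itemize}
\item Case 1: $w_d<n^3\ell_4$. Put $k=n$ and $a=w_n$.
\item Case 2: $w_d\ge n^3\ell_4$. Let $T\ge4$ be largest with $\ell_T\le w_d/n^3$. Let $k+1$ be the largest index with $w_{k+1}\ge2\ell_T$, and put $a=\ell_{T-1}/2$. Then $w_d/n^5\le w_{k+1}<4\ell_T$.
\end{itemize}
In both cases $k\ge d+1$ and $S_{k+1}\le4w_d/n^2$, and the ratios $w_d/a$ and $w_d/w_k$ are $n^{O(1)}$. Put $\delta=5w_d/n^2$.

Call the items $d$, $d+1$ and all $i\ge d$ with $i\equiv n\pmod h$ \emph{spare}. By density they form a chain from $w_n$ to $w_d$. Take a minimal chain from $a$ to $w_d$ among them and add $d$ and $d+1$. The result $C$ is a chain from $a$ to $w_d$ with $|C|=O(\log n)$ and $w(C)\ge3w_d/2$. Let $H=\{d,\dots,k\}\setminus C$. For $A\subseteq H$ write $z(A)=r-w(A)$, and call $A$
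\[
\text{\emph{near} if }-\delta\le z(A)\le w(C)+\delta,\qquad\text{\emph{good} if }\delta\le z(A)\le w(C).
\]
Let $N_{\rm near}$ and $N_{\rm good}$ be the numbers of such sets.

\emph{Step 2: $N_{\rm near}\le(n+1)N_{\rm good}$.} It suffices to make every near set good by changing at most one item. Let $A$ be near. If $z(A)<\delta$, then $w(A)>r-\delta\ge w_d/2$ by \eqref{eq:branch}. The heaviest item of $A$ then weighs between $w_d/(2n)\ge2\delta$ and $w_d$, and removing it makes $A$ good. If $z(A)>w(C)$, then by \eqref{eq:branch}
\[
w(H\setminus A)\ge S_d-S_{k+1}-w(C)-w(A)>S_d-r-S_{k+1}>w_d/2 .
\]
The heaviest item of $H\setminus A$ again weighs between $2\delta$ and $w_d$, and adding it makes $A$ good.

\emph{Step 3: an upper bound on $U_d(r)$.} Expand \eqref{eq:U} for $j=d,\dots,k$. This bounds $U_d(r)$ by a sum with
\begin{itemize}
\item one term $U_{k+1}(r-w(A)+\epsilon)$ for each $A\subseteq\{d,\dots,k\}$, and
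\item one term $\Phi_i(r-w(A)+\epsilon)$ for each $i\in\{d,\dots,k\}$ and $A\subseteq\{d,\dots,i-1\}$.
\end{itemize}
The shift $\epsilon$ depends on the term and satisfies $|\epsilon|\le w_d/n^4$.

If a term of the first kind is nonzero, then $|r-w(A)|\le\delta$, so $A\setminus C$ is near. There are at most $2^{|C|}N_{\rm near}$ such terms.

If a term of the second kind is nonzero, put $A'=A\cup\{i+1,\dots,k\}$ and $A''=A'\cup\{i\}$. Then $r-w(A')\ge-\delta$ and $r-w(A'')\le\delta$. It follows that $z(A'\setminus C)\ge-\delta$ and $z(A''\setminus C)\le w(C)+\delta$. These two values differ by at most $w_i\le w(C)$, so one of the two sets is near. For fixed $i$, this near set and $A\cap C$ determine $A$. Each $i$ thus contributes at most $2^{|C|}N_{\rm near}$.

We now use Step 2, the inequality $1\le2^{n-k}w_n/w_k$ and, in Case 2, Lemma~\ref{lem:upper}. They give
\begin{equation}
\label{eq:up}
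U_d(r)\le2^{|C|}N_{\rm near}\,(\sup U_{k+1}+n)\le n^{O(1)}(1+\eta)^n\,2^{n-k}\,\frac{w_n}{w_d}\,N_{\rm good}.
\end{equation}

\emph{Step 4: a lower bound on $Z$.} We claim that
\begin{equation}
\label{eq:low}
Z\ge n^{-O(1)}(1-2\eta)^n\,2^{n-k}\,\frac{w_n}{w_d}\,N_{\rm good}.
\end{equation}
In Case 1, Lemma~\ref{lem:chain}(ii) extends every good set by a subset of $C$ to a set counted by $Z$. Thus $Z\ge N_{\rm good}$, which suffices.

In Case 2, let $C_0$ be a minimal chain of spare items from $w_n$ to $2\ell_2$. Its weights are below $4\ell_2$, whereas those of $C$ exceed $a/2\ge\ell_3/4$. So $C_0$ is disjoint from $C$, and it lies in $\{k+1,\dots,n\}$. Put $J=\{k+1,\dots,n\}\setminus(C\cup C_0)$. Then $|J|\ge n-k-O(\log n)$ and $w(J)\le S_{k+1}\le w_d$. The set $J$ contains $h-1$ full residue classes of $\{k+1,\dots,n\}$, which are chains from $\ell_0$ to $\ell_T$ by Lemma~\ref{lem:chain}(iii). Let $y_0$ be given by Lemma~\ref{lem:lower}.

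Let $A$ be good. Since $0\le y_0+\ell_2\le\delta$, we have $z(A)-y_0-\ell_2\in[0,w(C)]$. By Lemma~\ref{lem:chain}(ii) there is $C'\subseteq C$ with
\[
y:=z(A)-w(C')-\ell_2\in[y_0,y_0+a).
\]
By Lemma~\ref{lem:lower}, at least $(1-2\eta)^n2^{|J|}w_n/w_d$ sets $J'\subseteq J$ satisfy $r-w(A\cup C'\cup J')\in[0,2\ell_2]$. For each of them, Lemma~\ref{lem:chain}(ii) supplies a subset of $C_0$ that brings the remainder into $[0,w_n)$. The sets $H$, $C$, $J$ and $C_0$ are disjoint, so different pairs $(A,J')$ give different sets. This proves \eqref{eq:low}.

Finally, $(1+\eta)/(1-2\eta)\le e^{4\eta}$ for $\eta\le1/4$, so \eqref{eq:up} and \eqref{eq:low} prove the lemma.
\end{proof}

Let $X_c\subseteq X$ be the family of item sets of weight exactly $c$. For $h$-dense weights with $w_n=1$ it is nonempty by Lemma~\ref{lem:chain}(ii).

\begin{theorem}
\label{thm:alg}
The algorithm of Subsection~\ref{sec:dp} computes $U\ge|X|$ with $O(n^7)$ arithmetic operations. For every fixed $\gamma>0$ and every instance in $\K_\gamma$,
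\[
U\le n^{O(1)}\exp\big(n^{1-\gamma+o(1)}\big)\,|X|.
\]
If moreover $w_n=1$, the same inequality holds with $|X_c|$ in place of $|X|$.
\end{theorem}

\begin{proof}
The first claim was shown in Subsection~\ref{sec:dp}. For $\gamma\ge2$ the remaining claims say that the ratio is $n^{O(1)}$, and $\K_\gamma\subseteq\K_2$. We may thus assume that $\gamma\le2$. We may also assume that $n$ is large, since $U\le n+2^n$. If the forced steps list all of $X$, then $U\le n$. Otherwise Lemma~\ref{lem:main} gives $U\le n+n^{O(1)}e^{4\eta n}Z$. Here $\eta n=n^{1-\gamma+o(1)}$ and $Z\le|X|$. If $w_n=1$, then also $Z\le|X_c|$.
\end{proof}

\begin{corollary}
\label{cor:fpras}
Fix $\gamma>1$. On $\K_\gamma$ there is an FPRAS for $|X|$, and an exactly uniform member of $X$ can be generated in expected polynomial time. If $w_n=1$, the same holds for $X_c$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:alg}, a trial succeeds with probability $|X|/U\ge n^{-O(1)}$. The first successful trial is uniform on $X$. Run $n^{O(1)}/\varepsilon^2$ trials and multiply the fraction of successes by $U$. By Chebyshev's inequality, the result lies in $[(1-\varepsilon)|X|,(1+\varepsilon)|X|]$ with probability at least $3/4$. For $X_c$, count outputs of weight below $c$ as failures.
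\end{proof}

\subsection{Discussion}

Density is needed only for the success probability of a trial. On every instance, $U$ is a valid upper bound, successful trials are uniform on $X$, and the estimator is unbiased. The samples also give access to statistics that involve the profits. For example, on $\K_\gamma$ with $\gamma>1$, the average of $O(1/\varepsilon^2)$ samples estimates the mean profit of an IMS to within $\varepsilon$ times the optimum, with probability at least $3/4$.

The results are asymptotic. We have not optimized the polynomials, which have high degree, and we report no experiments. The instances of \citet{JookenA} end with a group of very light items. The gap before that group can violate density, so Corollary~\ref{cor:fpras} does not cover those instances in general.

\section{Hardness below the threshold}
\label{sec:hard}

The bound in Lemma~\ref{lem:fourier}(i) is nearly attained by groups of equal weights that halve from one group to the next. We use such groups to build a block of items whose subset sums slightly prefer one residue to another. Many blocks at different scales then amplify this preference. The notation of this section is independent of that of Section~\ref{sec:alg}, apart from $X_c$.

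\subsection{A biased block}

Fix $0<\gamma<1$ and $0<\varepsilon<1-\gamma$. Write $\xi(u)=|\sin2\pi u|/(2\pi u)$. By continuity there are rational numbers $u\in(1/2,1)$ and $g>0$ with
\begin{equation}
\label{eq:ug}
\xi^g\le2^{-\gamma},\qquad \xi(u)^g>2^{-\gamma-\varepsilon/10}.
\end{equation}
Let $N$ be a large power of two, and put $Q=N^2=2^L$ and $h=\lceil g\log_2N\rceil$. Let $\Lambda$ be the list that consists of
\begin{itemize}
\item $h$ copies of $\lceil uQ/2^k\rceil$ for each $k=0,\dots,L$, and
\item two copies of each of $1,2,4,\dots,Q/4$.
\end{itemize}
It has $m=O(\log^2N)$ entries, all in $[1,Q]$. Select each entry independently with probability $1/2$, and let $Y$ be the sum of the selected entries. For integers $y$ define
\[
\nu(y)=Q\cdot\Pr[Y\equiv y\ (\mathrm{mod}\ Q)]-1 .
\]

\begin{lemma}
\label{lem:block}
For all $y$ we have $\nu(y+Q/2)=-\nu(y)$ and $|\nu(y+1)-\nu(y)|\le4/Q$. For large $N$, one can find in time polynomial in $N$ an integer $y^*\in[0,Q)$ such that $\beta:=-\nu(y^*)$ satisfies $N^{-\gamma-\varepsilon/10}\le\beta\le1/2$.
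\end{lemma}

\begin{proof}
Each of the two copies of $1,2,\dots,Q/4$ contributes to $Y$ an independent summand that is uniform on $\{0,\dots,Q/2-1\}$. Conditioning on everything except one such summand shows that the residues $y$ and $y+Q/2$ have total probability $2/Q$. This is the first claim. The sum of the two summands has a triangular distribution, in which the probabilities of neighbouring residues differ by at most $4/Q^2$. Adding an independent variable preserves this property, which gives the second claim.

By the equality in \eqref{eq:viete}, $\prod_{k=0}^L|\cos(\pi u/2^k)|\ge\xi(u)$. Replacing $u/2^k$ by $\lceil uQ/2^k\rceil/Q$ changes each factor by at most $\pi/Q$. Also $\prod_{k=2}^L\cos(\pi/2^k)\ge2/\pi$ by Vi\`ete's product. Hence, by \eqref{eq:ug} and for large $N$,
\[
\max_y|\nu(y)|\ge\big|\mathbb E\,e^{2\pi\mathrm iY/Q}\big|=\prod_{a\in\Lambda}\Big|\cos\frac{\pi a}Q\Big|
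\ge\frac4{\pi^2}\Big(\xi(u)-\frac{\pi(L+1)}Q\Big)^h\ge N^{-\gamma-\varepsilon/10}.
\]
The function $-\nu$ takes both values $\pm\max|\nu|$ and moves in steps of at most $4/Q$. It therefore takes a value in $[N^{-\gamma-\varepsilon/10},1/2]$. Compute $\nu$ exactly by the subset sum recursion modulo $Q$, and choose $y^*$ to maximize $-\nu(y^*)$ subject to $-\nu(y^*)\le1/2$.
\end{proof}

\subsection{The reduction}

\begin{theorem}
\label{thm:hard}
Fix $0<\gamma<1$ and $0<\varepsilon<1-\gamma$. On instances in $\K_\gamma$ with $w_n=1$, it is NP-hard to approximate $|X|$ within a factor $\exp(n^{1-\gamma-\varepsilon})$. Unless $\mathrm{NP}=\mathrm{RP}$, these instances admit neither an FPRAS for $|X|$ nor a polynomial time sampler within total variation distance $1/2$ of the uniform distribution on $X$. The same statements hold for $X_c$.
\end{theorem}

\begin{proof}
Computing the size of a maximum cut in a simple graph $(V,E)$ is NP-hard \citep{Garey}. We may assume that the graph is large and has no isolated vertices. Let $N$ be the least power of two with $N\ge|V|^{\lceil10/\varepsilon\rceil}$, and take $Q,h,\Lambda,m,y^*,\beta$ as above. Put
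\[
D=\Big\lfloor\frac N{2m|E|}\Big\rfloor,\qquad T=D|E|,\qquad\kappa=m+2 .
\]
Let $e_0,\dots,e_{T-1}$ list every edge $D$ times. The instance has unit profits and the following items:
\begin{itemize}
\item for $t=0,\dots,T-1$, a \emph{block} of $m$ items with weights $aQ^t$, $a\in\Lambda$;
\item for each $v\in V$, a \emph{vertex item} of weight $(Q/2)\sum_{t:\,v\in e_t}Q^t$;
\item $2\kappa$ \emph{top items} of weight $Q^T$.
\end{itemize}
The capacity is $c=\kappa Q^T+y^*\sum_{t<T}Q^t$. All weights lie in $[1,Q^T]$, the least is $1$, and $Q^T\le c<2\kappa Q^T$. The number of items is $n=Tm+|V|+2\kappa\le N$, and the construction takes polynomial time.

\emph{The instance lies in $\K_\gamma$.} Sort the numbers $\lceil uQ/2^k\rceil Q^t$ with $0\le k\le L$ and $0\le t<T$. Since $\lceil2x\rceil\le2\lceil x\rceil$ and $1/2<u<1$, they start at $1$, grow by factors of at most two and end above $Q^T/2$. Each is the weight of at least $h$ items. If $w_j>1$, the largest of these numbers strictly below $w_j$ is at least $w_j/2$, and at least $h$ items after $j$ have this weight. The weights are therefore $h$-dense. By \eqref{eq:ug}, $\xi^h\le N^{-\gamma}\le n^{-\gamma}$.

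\emph{Carries.} Fix $W\subseteq V$ and consider the sets of items whose vertex items are those of $W$. Put $\sigma_t=|e_t\cap W|$. If such a set $A$ has weight $Y_tQ^t$ in block $t$ and contains $j$ top items, then
\begin{equation}
\label{eq:digits}
w(A)-c=\sum_{t<T}\Delta_tQ^t+(j-\kappa)Q^T,\qquad\text{where }\Delta_t=Y_t+\sigma_t\frac Q2-y^*.
\end{equation}
Note that $|\Delta_t|\le(m+1)Q$. Given an integer \emph{carry} $k$ with $|k|\le\kappa$, call a selection in block $t$ \emph{admissible} if $Q$ divides $k+\Delta_t$. The next carry $(k+\Delta_t)/Q$ then again has absolute value at most $\kappa$. By Lemma~\ref{lem:block}, the number of admissible selections is
\[
\frac{2^m}Q\Big(1+\nu\big(y^*-\sigma_tQ/2-k\big)\Big)=\rho_t(1+\vartheta),\qquad|\vartheta|\le\frac{8\kappa}Q,
\]
where $\rho_t=2^m(1+\beta)/Q$ if $\sigma_t=1$ and $\rho_t=2^m(1-\beta)/Q$ otherwise. Every $\rho_t$ is at least one. Since $T\kappa\le N$ and $Q=N^2$, a product of at most $T$ factors $1+\vartheta$ lies in $[1/2,2]$. Let $\operatorname{cut}(W)$ be the number of edges with exactly one end in $W$, and put
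\[
\Pi(W)=\prod_{t<T}\rho_t=\Big(\frac{2^m(1-\beta)}Q\Big)^Te^{\Gamma\operatorname{cut}(W)},\qquad\text{where }\Gamma=D\ln\frac{1+\beta}{1-\beta}.
\]

\emph{Lower bound.} Start with carry $0$ and make an admissible selection in each block in turn. If the last carry is $k$, add $\kappa-k$ top items. By \eqref{eq:digits} the total weight is $c$. So at least $\Pi(W)/2$ members of $X_c$ have vertex set $W$.

\emph{Upper bound.} Let $A$ be an IMS with vertex set $W$. At most $2^{2\kappa}$ such sets contain all block items. Otherwise let $t$ be the first block in which $A$ omits an item. Maximality gives $0\le c-w(A)<Q^{t+1}$. By \eqref{eq:digits},
\[
k=Q^{-(t+1)}\Big(c-w(A)+\sum_{s\le t}\Delta_sQ^s\Big)
\]
is an integer, and therefore equals $\lceil Q^{-(t+1)}\sum_{s\le t}\Delta_sQ^s\rceil$. The earlier blocks are fully selected, so $k$ is determined by $t$ and the selection in block $t$. Since $(m+1)Q/(Q-1)\le\kappa$, we have $|k|\le\kappa$. Equation \eqref{eq:digits} now forces the selections in blocks $t+1,\dots,T-1$ to be admissible in turn, starting from carry $k$. They can be made in at most $2\prod_{s>t}\rho_s\le2\Pi(W)$ ways. Allowing for all choices of $t$, of the selection in block $t$ and of the top items, at most $(T+1)2^{m+2\kappa+1}\Pi(W)$ IMSs have vertex set $W$.

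\emph{Conclusion.} Summing over $W$ shows that both $\ln|X|$ and $\ln|X_c|$ equal
\begin{equation}
\label{eq:final}
T\ln\frac{2^m(1-\beta)}Q+\Gamma\max_W\operatorname{cut}(W)+O(|V|+\log^2N).
\end{equation}
We have $|V|\le N^{\varepsilon/10}$ and $|E|\le N^{\varepsilon/5}$. For large $N$ this gives
\[
\Gamma\ge2D\beta\ge\frac{N^{1-\gamma-3\varepsilon/10}}{2m}\ge N^{1-\gamma-\varepsilon/2}\ge N^{\varepsilon/2}.
\]
Both the error term in \eqref{eq:final} and $n^{1-\gamma-\varepsilon}$ are thus $o(\Gamma)$. Given an estimate of $\ln|X|$ or $\ln|X_c|$ with additive error $n^{1-\gamma-\varepsilon}$, subtract the first term of \eqref{eq:final}, divide by $\Gamma$ and round. The result is the size of a maximum cut. This proves NP-hardness. An FPRAS would give $\mathrm{NP}\subseteq\mathrm{BPP}$ and hence $\mathrm{NP}=\mathrm{RP}$.

By the same two bounds, the fraction of the members of $X$, or of $X_c$, whose vertex set is not a maximum cut is at most $\exp(O(|V|+\log^2N)-\Gamma)=o(1)$. A sampler within total variation distance $1/2$ would find a maximum cut with probability at least $1/2-o(1)$, which again gives $\mathrm{NP}=\mathrm{RP}$.
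\end{proof}

\section{Conclusions and further work}
\label{sec:concl}

Unless $\mathrm{NP}=\mathrm{RP}$, approximate counting and sampling of IMSs on instances with $h$-dense weights have a sharp threshold at $h=\ln n/\ln(1/\xi)$. A constant factor above it, both tasks are tractable for every capacity. At a fixed fraction $\gamma<1$ of it, the best additive error with which the feature $\log_2|X|$ can be computed in polynomial time has exponent exactly $1-\gamma$ in $n$. One dynamic program underlies the algorithms on both sides.

Our bounds do not decide whether $\K_1$ admits an FPRAS, and the width of the transition is unknown. It is also open whether the approximation scheme for $\gamma>1$ can be made deterministic. Finally, the trials remain uniform with much coarser cells than our analysis requires. It would be useful to measure how coarse the cells can be on benchmark instances with large capacities before the success probability becomes too small.

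\end{document}
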